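\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\euler}{\mathsf{e}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Contention Resolution without Independence:\\ A Transfer Theorem for Negative Correlation and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contention resolution schemes are usually designed for elements that are active independently, whereas dependent rounding often guarantees only negative correlation. We show that, for every downward-closed constraint, a monotone $c$-balanced scheme for independent elements yields a $c/2$-balanced scheme for all negatively correlated distributions with the same marginals. This holds offline and in fixed or random order. More generally, if each set $S$ is active with probability at most $K^{|S|-1}$ times the product of its marginals, then we lose a factor of $K+1$, and a loss of $K$ is unavoidable. For all matroids, we obtain a $1/4$-balanced ordered scheme under negative correlation. We then prove a converse. For an arbitrary distribution, the worst-case loss relative to greedy schemes for independent elements is determined, within a factor of $32$, by the densest subset of active elements that can be selected with suitably bounded correlation. For offline schemes that need not be monotone, the worst-case loss under negative correlation is $\Theta(\log(1/c)/\log\log(1/c))$ as $c\to0$. Finally, we answer a question of Brubach et al.\ in the negative: there are negatively correlated single-item instances on which no random-order scheme is $0.597$-balanced.
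\end{abstract}

\section{Introduction}\label{sec:intro}

In the contention resolution problem, we are given a finite set $E$ and a downward-closed family $\cF$ of feasible subsets. A random set $R\subseteq E$ is \emph{active}, with marginals $x_e=\Pr[e\in R]$. A scheme must accept a feasible subset of $R$, and it is \emph{$c$-balanced} if it accepts each $e$ with probability at least $c\,x_e$. Such schemes turn fractional solutions into algorithms for stochastic probing, prophet inequalities and submodular maximization~\cite{CVZ14,FSZ}.

Most of this theory assumes that elements are active independently. Brubach, Grammel, Ma, MacRury and Srinivasan~\cite{BGMMS} encountered a setting in stochastic matching where this fails. They enforce patience constraints by dependent rounding~\cite{GKPS}, after which the active edges at a vertex are known to satisfy
\begin{align}
\Pr[S\subseteq R]&\le\prod_{e\in S}x_e &&\forall S\subseteq E,\label{eq:upper}\\
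\Pr[S\cap R=\emptyset]&\le\prod_{e\in S}(1-x_e) &&\forall S\subseteq E.\label{eq:lower}
\end{align}
They show that a rank-1 matroid still has a $(1-1/\euler)$-balanced scheme if the order of the elements can be chosen, and they ask whether this is possible in random order. We answer their question and study the broader one behind it: for general constraints, which distributions are about as good as independent ones?

Three features of the problem appear in our statements.

\textbf{Correlations allowed.}
We call $R$ \emph{negatively correlated} if it satisfies~\eqref{eq:upper}. None of our positive results needs~\eqref{eq:lower}. For $K\ge1$, we call $R$ \emph{$K$-correlated} if
\begin{equation}\label{eq:K}
\Pr[S\subseteq R]\le K^{|S|-1}\prod_{e\in S}x_e\qquad\text{for all nonempty }S\subseteq E.
\end{equation}
Negative correlation is the case $K=1$. Larger values allow positive correlation, such as a common shock to demand. Any mixture of negatively correlated distributions is $K$-correlated, provided the marginals of each component are at most $K$ times those of the mixture.

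\textbf{Arrival models.}
An \emph{offline} scheme sees all of $R$. An \emph{ordered} scheme learns one element at a time whether it is active, and must decide on it immediately. Unless stated otherwise, the order is drawn from a known distribution, independently of $R$. This includes a fixed order and a uniformly random order.

\textbf{Classes of schemes.}
A scheme is \emph{monotone} if its guarantee for an element can only improve when other elements become inactive (Definition~\ref{def:monotone}). This covers the monotone offline schemes of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ14} and the \emph{greedy} ordered schemes of Feldman, Svensson and Zenklusen~\cite{FSZ}. As in~\cite{BGMMS}, a scheme is \emph{correlation-agnostic} if it uses only the marginals of $R$.

\subsection{Summary of Results}\label{sec:results}

In each comparison below, the independent instance has the same marginals as $R$.

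\begin{result}\label{res:transfer}
For every downward-closed constraint, a monotone $c$-balanced scheme for independent elements yields a correlation-agnostic $c/(K+1)$-balanced scheme for $K$-correlated elements, in the same arrival model. The factor $1/(K+1)$ cannot be replaced by anything larger than $1/K$.
\end{result}

Thus negative correlation costs a factor of at most $2$, whatever the constraint. The closest earlier result is due to Qiu and Singla~\cite{QS}, who give an offline $(1-1/\euler)$-balanced scheme for matroids under \emph{weak negative regression}. That condition is strictly stronger than~\eqref{eq:upper} and~\eqref{eq:lower} together, and the submodular dominance property that it provides can fail under those inequalities~\cite{CVZ10,QS}. On the other hand, it is not enough to impose~\eqref{eq:upper} on pairs. Dughmi, Kalayci and Patel~\cite{DKP} show that pairwise independence can force a balancedness of $O(1/\text{rank})$ for matroids, even offline. Special classes of matroids do admit constant guarantees in that setting~\cite{DKP,GHKL}.

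\begin{corollary}\label{cor:intersection}
For $K$-correlated elements and the intersection of a constant number of matroid, matching and knapsack constraints, with marginals in the standard relaxations, there is an $\Omega(1/K)$-balanced ordered scheme. The order may be chosen by an adversary who knows $R$ and all random bits.
\end{corollary}

\begin{corollary}\label{cor:matroid}
For $K$-correlated elements with marginals in a matroid polytope, there is a correlation-agnostic $1/(1+\sqrt K)^2$-balanced ordered scheme. The same ratio holds for the matroid prophet inequality in any fixed order, when the values have continuous marginals and their upper tails satisfy the analogue of~\eqref{eq:K}.
\end{corollary}

This ratio is $\mathbf{1/4}$ under negative correlation, and the balancedness is asymptotically optimal as $K\to\infty$. For independent elements in a fixed order, the optimal ratio is $1/2$~\cite{KW,LS}. Prophet inequalities under negative dependence go back to the single-item work of Rinott and Samuel-Cahn~\cite{RS}. We know of no earlier constant guarantee for general matroids in a fixed order under~\eqref{eq:upper}, with or without~\eqref{eq:lower}.

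Our second result shows that, up to constants, bounded correlation is the only way for a distribution to match independence on all constraints. Fix an arrival model. Let $\tau(R)$ be the largest $\tau$ for which one can select, in that model, a $(1/\tau)$-correlated subset of $R$ with marginals $\tau x$. This quantity does not refer to any feasibility constraint.

\begin{result}\label{res:converse}
Let $R$ have an arbitrary distribution. Let $\alpha(R)$ be the largest $\alpha$ such that every downward-closed constraint with a $c$-selectable greedy scheme for independent elements has an $\alpha c$-balanced scheme for $R$. Then, in each arrival model,
\[
\tau(R)/2\le\alpha(R)\le16\,\tau(R).
\]
\end{result}

Dughmi~\cite{Dughmi} characterizes the distributions that admit offline contention resolution for one given matroid. Result~\ref{res:converse} concerns all constraints at once, and it also applies to ordered schemes. For offline schemes, we can further determine what happens without monotonicity.

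\begin{result}\label{res:nonmonotone}
Let $0<c\le\euler^{-3}$ and $L=\ln(1/c)$. Any offline $c$-balanced scheme for independent elements yields an offline $\Omega(\tau(R)^2c\ln L/L)$-balanced scheme for $R$. For negatively correlated elements $\tau(R)=1$, and the rate $c\ln L/L$ is optimal up to a constant factor.
\end{result}

Together, Results~\ref{res:converse} and~\ref{res:nonmonotone} show that a class of distributions preserves constant offline balancedness for every constraint if and only if $\tau$ is bounded away from zero on the class. We finish by returning to the question of~\cite{BGMMS}.

\begin{result}\label{res:rankone}
There is a distribution satisfying both~\eqref{eq:upper} and~\eqref{eq:lower}, with $\sum_ex_e=1$, for which no random-order scheme for the rank-1 matroid is $\mathbf{0.597}$-balanced, even if it knows the distribution.
\end{result}

Since $0.597<1-1/\euler$, the ability to choose the order is essential for the scheme of~\cite{BGMMS}. The upper bound of $1/2$ given there applies only to correlation-agnostic schemes.

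We do not determine the best constants at $K=1$, and our transfer theorems do not cover ordered schemes that are not monotone. The reduction in Result~\ref{res:transfer} adds one coin flip per element. For Corollary~\ref{cor:matroid} and Results~\ref{res:converse} and~\ref{res:nonmonotone}, we make no claim about running time.

\subsection{Description of Techniques}

\textbf{Attenuation as a way to remove correlation.}
The guarantee for an element $e$ concerns the other elements conditional on $e\in R$. This conditional distribution need not be negatively correlated with respect to its own marginals. However, it contains each set $S$ with probability at most $\prod_{f\in S}Kx_f$, so it is a \emph{spread} measure in the sense of probabilistic combinatorics. Li~\cite{Li} recently resolved the fractional form of Talagrand's discrete convexity problem. Fang and Wang~\cite{FW} used his argument to show that a random thinning of a spread measure is stochastically dominated by a product measure. We apply this to each conditional distribution separately. The resulting couplings need not be consistent with each other, since a monotone scheme never has to construct them.

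\textbf{Turning a dual solution into a constraint.}
For the converse, we view $\tau(R)$ as the value of a linear program over selection rules. A dual solution consists of linear rewards and a polynomial penalty with nonnegative coefficients. We declare a set feasible if it can be built up so that each new element pays at most half of its reward in penalties. After restricting to a suitable subset of $E$, this constraint is easy for independent elements and hard for $R$.

\textbf{Separating two couplings by noise.}
Without monotonicity, we must give the original scheme an input that really is independent. We can couple such an input to overlap substantially with $R$, but the scheme might accept only elements outside the overlap. We prevent this by resampling most coordinates of the input. A truncated entropy argument shows that we can keep a fraction of order $\ln L/L$, where the plain entropy bound would allow only $1/L$.

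\subsection{Roadmap}
Section~\ref{sec:prelim} contains the definitions and the thinning lemma. Section~\ref{sec:transfer} proves Result~\ref{res:transfer} and the two corollaries. Sections~\ref{sec:converse}, \ref{sec:nonmonotone} and~\ref{sec:rankone} prove the remaining results in order.

\section{Notation and Preliminaries}\label{sec:prelim}

We delete elements that are never active, so $x_e>0$ for all $e$. For a vector $y$, write $y^S=\prod_{e\in S}y_e$ and $y(S)=\sum_{e\in S}y_e$. We abbreviate $A\cup\{e\}$ and $A\setminus\{e\}$ to $A+e$ and $A-e$. The set $V(z)$ contains each $e$ independently with probability $z_e$. The \emph{thinning} $Q_b$ of a random set $Q$ keeps each of its elements independently with probability $b$, using fresh coins. We say that $Q$ is \emph{$y$-spread} if $\Pr[S\subseteq Q]\le y^S$ for all $S$.

We write $\pi(A)$ for the output of a scheme $\pi$ when the active set is $A$. It is random through the scheme's coins and the arrival order.

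\begin{definition}[Monotone scheme]\label{def:monotone}
A scheme $\pi$ is \emph{monotone $c$-balanced at $z$} if, for every $e$, there is a non-increasing function $a_e:2^{E-e}\to[0,1]$ such that
\[
\Pr[e\in\pi(A+e)]\ge a_e(A)\quad\forall A\subseteq E-e,
\qquad\text{and}\qquad
\bE[a_e(V(z)-e)]\ge c.
\]
\end{definition}

\begin{definition}[Greedy scheme~\cite{FSZ}]
A \emph{greedy} scheme draws a nonempty downward-closed family $\cF'\subseteq\cF$ in advance. It then accepts each active element whose addition keeps the accepted set in $\cF'$. Element $e$ is \emph{selectable} for $A\subseteq E-e$ if $J+e\in\cF'$ for all $J\subseteq A$ with $J\in\cF'$. The scheme is \emph{$c$-selectable at $z$} if each $e$ is selectable for $V(z)-e$ with probability at least $c$.
\end{definition}

An active element that is selectable for the other active elements is accepted in every order. Hence a $c$-selectable greedy scheme is monotone $c$-balanced, with $a_e(A)=\Pr[e\text{ is selectable for }A]$.

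The following lemma is not ours. The argument is due to Li~\cite{Li}, and its use for thinning to Fang and Wang~\cite{FW}; see also Park and Talagrand~\cite{PT}. We give a proof because we need unequal marginals and explicit constants.

\begin{lemma}[Thinning]\label{lem:thin}
Let $Q$ be $y$-spread with $y>0$, and let $b\in(0,1)$. Put $z_e=\min\{1,\,y_eb/(1-b)\}$. Then $\bE[a(Q_b)]\ge\bE[a(V(z))]$ for every non-increasing set function $a$.
\end{lemma}

\begin{proof}
Define $p_e$ by $p_e/(1-p_e)=y_eb/(1-b)$. Since $p\le z$, it suffices to compare $Q_b$ with $V(p)$. By decomposing $a$ into level sets, we may assume that it is the indicator of a nonempty downward-closed family $\cD$. Let $m=\Pr[V(p)\in\cD]>0$. Expand the multilinear extension of $a$ around $p$:
\[
f(u):=\sum_{A\in\cD}\prod_{e\in A}u_e\prod_{e\notin A}(1-u_e)=\sum_Sc_S\prod_{e\in S}\frac{u_e-p_e}{1-p_e}.
\]
At $u=\one_{V(p)}$, the factors on the right are independent, with mean $0$ and variance $p_e/(1-p_e)$. Since $f$ is an indicator on $\{0,1\}^E$, taking first and second moments gives
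\[
c_\emptyset=m,\qquad\sum_Sc_S^2\Big(\frac b{1-b}\Big)^{|S|}y^S=m.
\]
Let $\xi_e$ equal $1$ on $Q_b$, equal $-b/(1-b)$ on $Q\setminus Q_b$, and equal $0$ outside $Q$. Put $h=\sum_Sc_S\xi^S$. This is the value of $f$ at the point $u_e=p_e+(1-p_e)\xi_e$, which has $u_e=1$ on $Q_b$. If $Q_b\notin\cD$, then every $A\in\cD$ omits an element of $Q_b$, and so $h=0$.

Given $Q$, the $\xi_e$ are independent, with mean $0$ and variance $\one[e\in Q]\,b/(1-b)$. Therefore $\bE[h]=m$, and
\[
\bE[h^2]=\sum_Sc_S^2\Big(\frac b{1-b}\Big)^{|S|}\Pr[S\subseteq Q]\le m.
\]
By Cauchy--Schwarz, $m^2\le\Pr[Q_b\in\cD]\,\bE[h^2]$, so $\Pr[Q_b\in\cD]\ge m$.
\end{proof}

\section{Algorithm and Analysis for Result~\ref{res:transfer}}\label{sec:transfer}

\subsection{Description of Algorithm}

Fix $\beta>0$, and set
\begin{equation}\label{eq:param}
b=\frac{\beta}{K+\beta},\qquad z_e=\min\{1,\beta x_e\}.
\end{equation}
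Algorithm~\ref{alg:thin} runs a scheme $\pi$ designed for $V(z)$ on the set $R_b$. Result~\ref{res:transfer} uses $\beta=1$, for which $z=x$.

\begin{algorithm}[h]
\caption{Attenuation for $K$-correlated elements}\label{alg:thin}
\begin{algorithmic}
\For{each element $e$, in order of arrival}
\State Draw an independent bit $A_e$ with $\Pr[A_e=1]=b$
\State Report $e$ to $\pi$ as active if and only if $e\in R$ and $A_e=1$
\EndFor
\State Accept exactly the elements that $\pi$ accepts, at the time it accepts them
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lem:one}
Let $Q$ be a random set and let $H$ be an event of positive probability that implies $e\in Q$. Suppose that $Q-e$ is $Kx$-spread conditional on $H$. Then, with the parameters~\eqref{eq:param}, every non-increasing $a:2^{E-e}\to[0,1]$ satisfies
\[
\bE\big[\one[e\in Q_b]\,a(Q_b-e)\mid H\big]\ge b\,\bE[a(V(z)-e)].
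\]
\end{lemma}

\begin{proof}
The coin for $e$ is independent of everything else and contributes the factor $b$. Apply Lemma~\ref{lem:thin} to the conditional law of $Q-e$, noting that $Kb/(1-b)=\beta$.
\end{proof}

\begin{theorem}[corresponds to Result~\ref{res:transfer} from Section~\ref{sec:results}]\label{thm:transfer}
If $\pi$ is monotone $c$-balanced at $z$, then Algorithm~\ref{alg:thin} is $\frac{\beta c}{K+\beta}$-balanced for every $K$-correlated $R$ with marginals $x$. If $\pi$ is greedy and $c$-selectable at $z$, this holds even when the order depends on $R$ and on all random bits.
\end{theorem}

\begin{proof}
The output is a feasible subset of $R$. For $S\subseteq E-e$, condition~\eqref{eq:K} gives
\[
\Pr[S\subseteq R\mid e\in R]\le K^{|S|}x^{S+e}/x_e=(Kx)^S.
\]
By Lemma~\ref{lem:one} with $H=\{e\in R\}$,
\[
\Pr[e\text{ is accepted}]\ge\bE\big[\one[e\in R_b]\,a_e(R_b-e)\big]\ge x_e\,b\,c.
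\]
For a greedy scheme, the middle term is the probability that $e$ is in $R_b$ and is selectable for $R_b-e$. On this event $e$ is accepted in every order.
\end{proof}

Feldman et al.~\cite[Theorems 1.8 and 1.9, Observation 1.6]{FSZ} give $\Omega(1)$-selectable greedy schemes for any constant number of matroid, matching and knapsack constraints. Theorem~\ref{thm:transfer} with $\beta=1$ therefore proves Corollary~\ref{cor:intersection}. The next example completes the proof of Result~\ref{res:transfer}.

\begin{example}\label{ex:K}
Let $|E|=n$. Let $R=E$ with probability $1/K$ and $R=\emptyset$ otherwise, so that~\eqref{eq:K} holds with equality. Let $\cF$ be the uniform matroid of sets of size at most $(1+\varepsilon)n/K$. For large $n$, the vector $x$ lies in its polytope, and accepting whenever possible is $(1-\varepsilon)$-selectable at $x$ by the law of large numbers. Any scheme for $R$ accepts at most $(1+\varepsilon)n/K^2$ elements in expectation, while $x(E)=n/K$. So it is at most $(1+\varepsilon)/K$-balanced, even offline.
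\end{example}

\subsection{Matroids}

To improve the constant for a single matroid, we need a monotone scheme with the optimal guarantee for independent elements. We combine a chain of minors as in~\cite{FSZ}, chosen as in a principal partition (see~\cite{Soto}), with the price and surplus accounting of~\cite{KW}. See also Jiang~\cite{Jiang} on non-adaptive rules for independent values. What we need from the construction is its monotonicity.

\begin{lemma}\label{lem:matroid}
Let $M$ be a matroid, and let $z\in(0,1]^E$ satisfy $z(S)\le\beta\rank(S)$ for all $S$. For every $w\ge0$ there is a deterministic ordered rule, drawn from a finite family and not depending on the order, with the following property. In each fixed order, the indicator $a_e(A)$ that $e$ is accepted from the active set $A+e$ is non-increasing in $A$, and
\[
\sum_ew_ez_e\,\bE[a_e(V(z)-e)]\ge\frac1{1+\beta}\sum_ew_ez_e.
\]
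\end{lemma}

\begin{proof}
We partition $E$ into sets $S_1,S_2,\dots$. At step $i$, let $M'=M/(S_1\cup\dots\cup S_{i-1})$, and let $\lambda_i$ be the smallest $\lambda\ge0$ such that
\begin{equation}\label{eq:price}
\sum_{e\in S}z_e(w_e-\lambda)^+\le\lambda\rank_{M'}(S)\qquad\text{for all sets }S\text{ of remaining elements}.
\end{equation}
Some nonempty set is tight: this follows from minimality if $\lambda_i>0$, and all sets are tight if $\lambda_i=0$. Let $S_i$ be a maximal tight set. Let $M_i=M'|S_i$ have rank $r_i$, and put $u_e=z_e(w_e-\lambda_i)^+$ for $e\in S_i$. Subtracting the equality for $S_i$ from~\eqref{eq:price} for its supersets shows that $\lambda_i$ remains feasible after contracting $S_i$. Hence $\lambda_1\ge\lambda_2\ge\cdots$.

Call $e\in S_i$ \emph{eligible} if $w_e\ge\lambda_i$. The rule accepts an active eligible $e\in S_i$ unless it is spanned in $M_i$ by the earlier active eligible elements of $S_i$. The accepted set is independent in each $M_i$, and hence in $M$. Each $a_e$ is non-increasing. The rule is determined by the ordered partition and the eligible set, so there are finitely many such rules.

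Let $A_i$ be the set of eligible elements of $V(z)\cap S_i$. The rule accepts $\rank_{M_i}(A_i)$ of them. Split the weight of each accepted element into $\lambda_i$ and $w_e-\lambda_i$. Whether $e$ is active is independent of the earlier elements, and their span lies in $\spn_{M_i}(A_i)$. So the expected weight accepted from $S_i$ is at least
\[
\lambda_i\bE[\rank_{M_i}(A_i)]+\sum_{e\in S_i}u_e\Pr[e\notin\spn_{M_i}(A_i)]\ge u(S_i)=\lambda_ir_i,
\]
where we applied~\eqref{eq:price} to $\spn_{M_i}(A_i)$. On the other hand,
\[
\sum_ew_ez_e\le\sum_i\big(\lambda_iz(S_i)+u(S_i)\big)\le(\beta+1)\sum_i\lambda_ir_i.
\]
The last step is summation by parts, using that the $\lambda_i$ are non-increasing and that $z(S_1\cup\dots\cup S_i)\le\beta(r_1+\dots+r_i)$.
\end{proof}

\begin{theorem}[corresponds to Corollary~\ref{cor:matroid} from Section~\ref{sec:results}]\label{thm:matroid}
Let $M$ be a matroid and let $\gamma_K=1/(1+\sqrt K)^2$.
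\begin{enumerate}
\item For every $x$ in the polytope of $M$ and every distribution of the order, there is one ordered scheme that is $\gamma_K$-balanced for all $K$-correlated $R$ with marginals $x$.
\item Let $(X_e)_{e\in E}$ be nonnegative values with finite means and continuous marginals. Suppose that, for all nonempty $S$ and all thresholds $\theta_e$,
\[
\Pr[X_e>\theta_e\ \forall e\in S]\le K^{|S|-1}\prod_{e\in S}\Pr[X_e>\theta_e].
\]
Then an online algorithm that knows only the marginals earns, in every fixed order, at least $\gamma_K$ times the expected maximum value of an independent set.
\end{enumerate}
\end{theorem}

\begin{proof}
Use~\eqref{eq:param} with $\beta=\sqrt K$, so that $b/(1+\beta)=\gamma_K$.

For the first part, average Lemma~\ref{lem:matroid} over the order. Since the weights $w$ are arbitrary, the minimax theorem gives a mixture of the rules that is monotone $1/(1+\beta)$-balanced at $z$. Now apply Theorem~\ref{thm:transfer}.

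For the second part, let $x_e$ be the probability that $e$ belongs to the optimal independent set, with ties broken in a fixed way. Delete the elements with $x_e=0$. Choose $q_e$ with $\Pr[X_e>q_e]=x_e$, and put $R=\{e:X_e>q_e\}$ and $v_e=\bE[X_e\one[e\in R]]$. Among events of probability $x_e$, the event $\{e\in R\}$ captures the most value of $X_e$. So the expected optimum is at most $\sum_ev_e$.

Run Algorithm~\ref{alg:thin} with the rule of Lemma~\ref{lem:matroid} for $w_e=v_e/z_e$. For any $\theta\ge0$, Lemma~\ref{lem:one} applies to $H=\{X_e>\max(\theta,q_e)\}$ whenever this event has positive probability. Hence
\[
\Pr[e\text{ is accepted and }X_e>\theta]\ge b\,\bE[a_e(V(z)-e)]\,\Pr[X_e>\max(\theta,q_e)].
\]
Integrating over $\theta$ and summing over $e$, the algorithm earns at least $b\sum_ev_e\bE[a_e(V(z)-e)]\ge\gamma_K\sum_ev_e$.
\end{proof}

By Example~\ref{ex:K}, the balancedness $\gamma_K=(1-o(1))/K$ is asymptotically optimal.

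\section{Analysis for Result~\ref{res:converse}}\label{sec:converse}

Fix an arbitrary distribution of $R$ and an arrival model. A \emph{filter} is a scheme in this model with no feasibility constraint, so it may select any $I\subseteq R$.

\begin{definition}\label{def:tau}
Let $\tau(R)$ be the largest $\tau$ for which some filter satisfies
\begin{equation}\label{eq:tau}
\Pr[e\in I]=\tau x_e\quad\forall e\in E,\qquad\Pr[S\subseteq I]\le\tau x^S\quad\forall S\text{ with }|S|\ge2.
\end{equation}
\end{definition}

For $\tau>0$, condition~\eqref{eq:tau} says that $I$ has marginals $\tau x$ and is $(1/\tau)$-correlated. Filters are mixtures of finitely many deterministic rules, so the maximum exists. It is at least $1/|E|$, since a filter may ignore all but one uniformly random element. If $R$ is $K$-correlated, then $I=R_{1/K}$ shows that $\tau(R)\ge1/K$.

\begin{theorem}[corresponds to Result~\ref{res:converse} from Section~\ref{sec:results}]\label{thm:converse}
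The following hold in the given arrival model.
\begin{enumerate}
\item If $\cF$ has a greedy scheme that is $c$-selectable at $x$, then $\cF$ has a $\tau(R)c/2$-balanced scheme for $R$.
\item For every $\gamma>\tau(R)$, there is a downward-closed $\cF\subseteq2^E$ that has a greedy scheme that is $1/8$-selectable at $x$, but has no $2\gamma$-balanced scheme for $R$.
\end{enumerate}
Consequently, $\tau(R)/2\le\alpha(R)\le16\,\tau(R)$.
\end{theorem}

\begin{proof}
For the first part, select $I$ with an optimal filter and give $I_{1/2}$ to the greedy scheme. Conditional on $e\in I$, the set $I-e$ is $x$-spread by~\eqref{eq:tau}. Apply Lemma~\ref{lem:one} with $K=\beta=1$. With probability at least $\tau(R)x_ec/2$, the element $e$ lies in $I_{1/2}$ and is selectable for $I_{1/2}-e$. It is then accepted in every order, so it does not matter that $I$ depends on the order.

We prove the second part in four steps.

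\emph{The dual solution.}
No filter has $\Pr[e\in I]\ge\gamma x_e$ for all $e$ and $\Pr[S\subseteq I]\le\gamma x^S$ for all $|S|\ge2$. Otherwise, dropping each element independently with a suitable probability would give~\eqref{eq:tau} with $\tau=\gamma$. So the polytope of attainable vectors $(\Pr[S\subseteq I])_{S\ne\emptyset}$ can be strictly separated from the polyhedron defined by these inequalities. This gives $w\ge0$ and a polynomial $P(u)=\sum_{|S|\ge2}\lambda_Su^S$ with all $\lambda_S\ge0$ such that every filter satisfies
\begin{equation}\label{eq:dual}
\bE[w(I)-P(\one_I)]<\gamma\delta,\qquad\text{where }\delta:=w\cdot x-P(x).
\end{equation}
The filter $I=\emptyset$ shows that $\delta>0$.

\emph{The constraint.}
For $G\subseteq E$, let $x_G$ agree with $x$ on $G$ and vanish elsewhere. Choose an inclusion-minimal maximizer $G$ of $w\cdot x_G-P(x_G)$. Comparing $G$ with $E$ and with $G-e$, and using that $P$ is multilinear, we get
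\begin{equation}\label{eq:G}
w\cdot x_G\ge\delta,\qquad w_e>\partial_eP(x_G)\ge0\quad\forall e\in G.
\end{equation}
Let $\cF$ consist of the sets $I$ for which $I\cap G$ can be listed as $e_1,\dots,e_k$ with
\[
\partial_{e_j}P(\one_{\{e_1,\dots,e_{j-1}\}})\le w_{e_j}/2\qquad\text{for all }j.
\]
Each $\partial_eP$ is non-decreasing, so $\cF$ is downward-closed. The left-hand sides telescope, and so
\begin{equation}\label{eq:half}
P(\one_{I\cap G})\le w(I\cap G)/2\qquad\forall I\in\cF.
\end{equation}

\emph{The constraint is easy for independent elements.}
Let $T$ contain each element independently with probability $1/4$, and use the greedy scheme with $\cF'=\{I\in\cF:I\subseteq T\}$. An element $e\notin G$ is selectable whenever $e\in T$. An element $e\in G$ is selectable whenever $e\in T$ and
\[
\partial_eP(\one_{V(x)\cap T\cap G})\le w_e/2,
\]
because it can then be appended to any valid list of the other active elements of $T\cap G$. The polynomial $\partial_eP$ does not involve coordinate $e$ and has no constant term. So the left-hand side is independent of $\{e\in T\}$, and its mean is $\partial_eP(x_G/4)\le\partial_eP(x_G)/4<w_e/4$. By Markov's inequality, $e$ is selectable with probability at least $\frac14\cdot\frac12=\frac18$.

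\emph{The constraint is hard for $R$.}
Suppose that a $c$-balanced scheme for $R$ outputs $I\in\cF$. Selecting $I\cap G$ is a filter. By~\eqref{eq:G}, \eqref{eq:half} and~\eqref{eq:dual},
\[
\frac{c\delta}2\le\frac{c\,w\cdot x_G}2\le\frac{\bE[w(I\cap G)]}2\le\bE[w(I\cap G)-P(\one_{I\cap G})]<\gamma\delta.
\]
Hence $c<2\gamma$. Letting $\gamma$ decrease to $\tau(R)$ gives $\alpha(R)\le16\,\tau(R)$.
\end{proof}

\section{Algorithm and Analysis for Result~\ref{res:nonmonotone}}\label{sec:nonmonotone}

In this section all schemes are offline. Let $\pi$ be any $c$-balanced scheme for $V(x)$, where $0<c\le\euler^{-3}$. Put
\[
L=\ln(1/c),\qquad\tau=\tau(R),\qquad\eta=\frac{\tau\ln L}{16L}.
\]

\textbf{Description of algorithm.}
Select $I\subseteq R$ satisfying~\eqref{eq:tau}, and let $B=I_{1/2}$. Since $\tau\le1$, the set $I$ is $x$-spread, and Lemma~\ref{lem:thin} shows that $B$ is stochastically dominated by $V(x)$. By Strassen's theorem~\cite{Strassen}, stochastic domination is equivalent to the existence of a coupling by inclusion. So, given $B$, we can sample $W\supseteq B$ such that $W$ is distributed as $V(x)$.

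Let $T$ contain each element independently with probability $\eta$. Let $U$ agree with $W$ on $T$, and with a fresh copy of $V(x)$ outside $T$. Output $\pi(U)\cap R$, which is feasible.

\textbf{Analysis of algorithm.}
We show that the acceptance of $e$ by $\pi$ reveals little about $W-e$.

\begin{lemma}\label{lem:noise}
Let $\mu=\mu_1\times\dots\times\mu_n$ be a product measure on $\{0,1\}^n$. Let $X$ have law $\nu$, where $\KL(\nu\|\mu)\le L$ and $L>1$. Obtain $Y$ by independently keeping each $X_i$ with probability $\eta$, and otherwise resampling it from $\mu_i$. Then the total variation distance between the law of $Y$ and $\mu$ is at most
\[
\frac{2\eta L}{\ln L}+\eta L^{3/4}.
\]
\end{lemma}

\begin{proof}
Generate the pairs $(X_i,Y_i)$ one at a time. Let $f_i$ be the density, with respect to $\mu_i$, of $X_i$ given $X_1,\dots,X_{i-1}$. Given the past, $Y_i$ has density $1+\eta(f_i-1)$. Let $\psi(u)=u\ln u-u+1$ and $d_i=\int\psi(f_i)\,d\mu_i$. By the chain rule, $\sum_i\bE[d_i]\le L$.

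Put $m=\sqrt L>1$. The function $\psi$ is nonnegative and convex, with $\psi(1)=\psi'(1)=0$, $\psi'(m)=\ln m$, and $\psi''\ge1/m$ on $(0,m]$. Hence, for all $u\ge0$,
\begin{equation}\label{eq:psi}
(u-m)^+\le\frac{\psi(u)}{\ln m},\qquad(\min\{u,m\}-1)^2\le2m\,\psi(u).
\end{equation}
Let $s_i=\int(f_i-m)^+d\mu_i$ and $g_i=\min\{f_i,m\}+s_i$, which is again a density. At step $i$, also generate $Y_i'$ with conditional density $1+\eta(g_i-1)$, maximally coupled with $Y_i$. Given the past, $Y_i'\ne Y_i$ with probability at most $\eta s_i$. By~\eqref{eq:psi},
\[
\Pr[Y'\ne Y]\le\frac{\eta L}{\ln m}=\frac{2\eta L}{\ln L}.
\]
Relative entropy is convex and is at most the $\chi^2$-divergence. So the chain rule and~\eqref{eq:psi} give
\[
\KL(\mathrm{law}(Y')\|\mu)\le\eta^2\sum_i\bE[\mathrm{Var}_{\mu_i}(g_i)]\le\eta^2\sum_i\bE\int(\min\{f_i,m\}-1)^2d\mu_i\le2\eta^2mL.
\]
By Pinsker's inequality, the law of $Y'$ is within $\eta\sqrt{mL}=\eta L^{3/4}$ of $\mu$. The triangle inequality completes the proof.
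\end{proof}

\begin{theorem}[corresponds to Result~\ref{res:nonmonotone} from Section~\ref{sec:results}]\label{thm:nonmonotone}
The algorithm above is $\frac{\tau^2c\ln L}{64L}$-balanced for $R$.
\end{theorem}

\begin{proof}
Fix $e$, and let $\mu$ be the law of $V(x)-e$. For $A$ in its support, let $\phi(A)=\Pr[e\in B\mid W=A+e]$. Since $B\subseteq W$, the mean of $\phi$ under $\mu$ is $\Pr[e\in B]/x_e=\tau/2$.

The set $U$ is distributed as $V(x)$ and is independent of $T$. Given $(U,T)$, the set $W$ agrees with $U$ on $T$ and is an independent sample outside $T$. Thus the event $H=\{e\in T,\ e\in\pi(U)\}$ has probability at least $\eta cx_e$. Moreover,
\[
\Pr[U-e=A\mid H]\le\frac{\Pr[U=A+e]}{\Pr[e\in\pi(U)]}\le\frac{\mu(A)}c,
\]
so the conditional law of $U-e$ has relative entropy at most $L$. Apply Lemma~\ref{lem:noise} conditional on $H$. Since $\ln L\le2L^{1/4}$, the total variation distance between the conditional law of $W-e$ and $\mu$ is at most
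\[
\frac\tau8+\frac{\tau\ln L}{16L^{1/4}}\le\frac\tau4.
\]
The event $H$ implies $e\in W$, and it is independent of $B$ given $W$. Therefore
\[
\Pr[e\in\pi(U)\cap R]\ge\Pr[H]\,\bE[\phi(W-e)\mid H]\ge\eta cx_e\Big(\frac\tau2-\frac\tau4\Big)=\frac{\tau^2c\ln L}{64L}\,x_e.\qedhere
\]
\end{proof}

\textbf{Why the logarithmic loss is necessary.}
The next example matches Theorem~\ref{thm:nonmonotone} up to a constant factor when $\tau=1$. It also shows that monotonicity cannot be dropped from Result~\ref{res:transfer}.

\begin{example}
Take $n=j^j$ disjoint groups of $j$ elements, and call a set feasible if it lies inside one group. Let $R$ contain one uniformly random element of each group, independently across groups. All marginals equal $1/j$, and both~\eqref{eq:upper} and~\eqref{eq:lower} hold. A scheme accepts at most one element of $R$, while $x(E)=n$, so it is at most $1/n$-balanced.

For independent elements, each group is fully active with probability $1/n$. Accept a uniformly random fully active group if there is one. Each group is chosen with probability at least $(1-1/\euler)/n$, so this scheme is $c$-balanced for $c=j/(2n)$. Here $L=\ln(1/c)\sim j\ln j$, and so $1/n=2c/j=(2+o(1))\,c\ln L/L$.
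\end{example}

\section{Construction and Analysis for Result~\ref{res:rankone}}\label{sec:rankone}

\textbf{Description of instance.}
We mix independent elements with a variant of the example that~\cite{BGMMS} use against correlation-agnostic schemes. Let $E=\{0,1,\dots,n\}$ and $q=1/(n+1)$. Element $0$ is active with probability $q$.
\begin{itemize}
\item If $0$ is inactive, then $1,\dots,n$ are active independently, each with probability $q$.
\item If $0$ is active, then at most one of $1,\dots,n$ is active, each with probability $q$.
\end{itemize}
All marginals equal $q$, so they sum to $1$. In both cases the conditional law of $R-0$ has marginals $q$ and satisfies~\eqref{eq:upper} and~\eqref{eq:lower}; in the second case this uses $1-kq\le(1-q)^k$. For $S\not\ni0$, both inequalities for $R$ follow by averaging the two cases. For $S\ni0$, each follows from the one relevant case, multiplied by its probability.

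\begin{theorem}[corresponds to Result~\ref{res:rankone} from Section~\ref{sec:results}]
If a random-order scheme for the rank-1 matroid is $c$-balanced on this instance, then, as $n\to\infty$,
\[
c\le\frac{2\euler-1}{2\euler+2}+o(1),\qquad\text{where }\frac{2\euler-1}{2\euler+2}<0.597.
\]
\end{theorem}

\begin{proof}
Run the scheme on the active set $\{i\}$, with $i$ uniform in $\{1,\dots,n\}$. Let $r$ be the probability that $i$ arrives before $0$ and is rejected. Then $i$ arrives before $0$ and is accepted with probability $1/2-r$. The same holds on the active set $\{0,i\}$, because the two inputs look identical until $0$ arrives. Balancedness for element $0$ therefore requires
\[
c\le1-nq\Big(\frac12-r\Big)=\frac12+r+o(1).
\]
Balancedness for the other elements requires that one of them is accepted with probability at least $cnq$. When $0$ is inactive, this fails if none of them is active, or if exactly one is active and it is rejected. Hence
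\[
cnq\le q+1-(1-q)^n-r\,nq(1-q)^{n-1},
\]
which gives $c\le1-(1+r)/\euler+o(1)$. Adding $\euler$ times this bound to the first one yields $(1+\euler)c\le\euler-\frac12+o(1)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BGMMS} B.~Brubach, N.~Grammel, W.~Ma, C.~MacRury, A.~Srinivasan. Improved guarantees for offline stochastic matching via new ordered contention resolution schemes. arXiv:2106.06892.
\bibitem{CVZ10} C.~Chekuri, J.~Vondr\'ak, R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.
\bibitem{CVZ14} C.~Chekuri, J.~Vondr\'ak, R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.} 43(6), 2014.
\bibitem{Dughmi} S.~Dughmi. The outer limits of contention resolution on matroids and connections to the secretary problem. \emph{ICALP}, 2020.
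\bibitem{DKP} S.~Dughmi, Y.~H.~Kalayci, N.~Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240.
\bibitem{FW} X.~Fang, T.~Wang. A note on a result of Chen Li: the thinning problem via the kernel method. arXiv:2609.18458.
\bibitem{FSZ} M.~Feldman, O.~Svensson, R.~Zenklusen. Online contention resolution schemes. \emph{SODA}, 2016. Numbering as in arXiv:1508.00142.
\bibitem{GKPS} R.~Gandhi, S.~Khuller, S.~Parthasarathy, A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{J. ACM} 53(3), 2006.
\bibitem{GHKL} A.~Gupta, J.~Hu, G.~Kehne, R.~Levin. Pairwise-independent contention resolution. arXiv:2406.15876.
\bibitem{Jiang} T.~Jiang. On the cost of non-adaptivity in matroid prophet inequalities. arXiv:2607.02766.
\bibitem{KW} R.~Kleinberg, S.~M.~Weinberg. Matroid prophet inequalities. \emph{STOC}, 2012.
\bibitem{LS} E.~Lee, S.~Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. \emph{ESA}, 2018.
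\bibitem{Li} C.~Li. On $p$-spread measures. arXiv:2609.08967.
\bibitem{PT} J.~Park, M.~Talagrand. AI's solution of Conjecture 9.1. arXiv:2609.33644.
\bibitem{QS} F.~Qiu, S.~Singla. Submodular dominance and applications. \emph{APPROX/RANDOM}, 2022.
\bibitem{RS} Y.~Rinott, E.~Samuel-Cahn. Comparisons of optimal stopping values and prophet inequalities for negatively dependent random variables. \emph{Ann. Statist.} 15(4), 1987.
\bibitem{Soto} J.~A.~Soto. Matroid secretary problem in the random-assignment model. \emph{SIAM J. Comput.} 42(1), 2013.
\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36(2), 1965.
\end{thebibliography}

\end{document}
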